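# Comparing Gaussian Bayesian networks with graph ordering unknown: the trade-off between sample size and computing time

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Gaussian Bayesian networks are identical if they have the same edge coefficients under some common ordering, whatever their noise variances. We determine how much computation is needed to test this hypothesis when the ordering is unknown. The networks have $p$ nodes, noise variances bounded above and below, and absolute coefficients summing to $O(p)$. Alternatives lie at a small fixed total variation distance from every identical pair. Given the covariance matrices of $n\ge p^{17}$ observations per population, with $p$ large, a new randomized test runs in time $\mathrm{poly}(p,\log n)\exp\{O(p/\log n)\}$. Under the randomized exponential time hypothesis, this exponent is optimal in the worst case, up to a constant, whenever $\log n=o(p/\log p)$. The lower bound holds for bounded-degree networks that differ in one edge and whose noise variances are all within any fixed factor $\lambda>1$ of one. Thus $O(p^2)$ observations suffice statistically, but under that hypothesis a polynomial-time test needs $\exp\{\Theta(p/\log p)\}$.

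**Keywords:** Computational complexity; Differential Gaussian Bayesian network; Exponential time hypothesis; Ordering; Two-sample testing

## 1. Introduction

### 1.1. A question from epigenetic epidemiology

Zhang et al. (2021) asked whether prenatal exposure to smoke changes the way DNA methylation sites act on one another. They modelled exposed and unexposed subjects by two Gaussian Bayesian networks with a common, unknown ordering. The networks are *identical* if all regression coefficients agree, and *differential* otherwise. Each group keeps its own noise variances, since an exposure can make a site more variable without changing its regulation.

The free variances make the ordering matter. With common noise variances, the question would be whether two covariance matrices are equal. With free variances, the coefficients can agree under one ordering and disagree under all others.

Zhang et al. explore orderings by an equi-energy sampler. Their consistency result is stated for a given ordering, under the condition $\log n/p\to\infty$. It is natural to hope that a better search and a sharper analysis would give a fast, reliable comparison from a moderate sample. This article determines how far that is possible.

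### 1.2. Literature review

Tests for equality of networks have been developed for undirected graphs (Xia et al., 2015) and for Bayesian networks (Almudevar, 2010). Canonne et al. (2017, 2026) bound the sample size for testing whether two discrete Bayesian networks have the same distribution. That null hypothesis does not depend on an ordering.

Other work estimates the difference between two linear networks (Wang et al., 2018; Ghoshal et al., 2019; Bystrova and Devijver, 2026), using faithfulness-type conditions or common noise variances. Heterogeneity between populations can also identify a network or its ordering (Rothenhäusler et al., 2015; Chang and Taskin, 2026). For a single equal-variance network, Daskalakis et al. (2025) remove the condition number from the sample size, and give a polynomial-time method when marginal variances are bounded. Li (2026) shows that unbounded coefficients can let an imperceptible response explain away an edge. Amplification is central here too, although our coefficients are bounded.

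Score-based structure learning is NP-hard (Chickering, 1996), and dynamic programming over subsets takes time of order $2^p$ (Koivisto and Sood, 2004). The closest hardness result is that of Gu et al. (2025): deciding whether two environments share a nontrivial invariant regression is NP-hard, even given the population covariances. Our problem is easy given the population covariances, so its difficulty must come from sampling error. Trade-offs between samples and time go back to Decatur et al. (2000). Blanc et al. (2025) derived them from NP-hardness for specially constructed concept classes. We borrow their principle that a reduction may simulate data from outside a model if the available sample cannot reveal this.

We show that comparing networks with bounded noise variances and $O(p)$ total edge weight takes time $\exp\{\Theta(p/\log n)\}$, for a small fixed separation and $p^{17}\le n\le\exp\{o(p/\log p)\}$. The upper bound is unconditional and needs no faithfulness, minimum edge strength or bound on the condition number. The lower bound assumes the randomized exponential time hypothesis. We know of no earlier bound of either kind for this problem.

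Section 2 presents the model and the test. Section 3 gives the lower bound, and Section 4 discusses the results. Proofs are in Appendices I to III.

## 2. Methodology

### 2.1. The model

Let $X,Y\in\mathbb R^p$ be independent centred Gaussian vectors with positive definite covariances $\Sigma_x,\Sigma_y$. We call $P=(\Sigma_x,\Sigma_y)$ a *pair* and identify it with the law of $(X,Y)$. Each ordering $\mathcal O$ of the nodes gives a representation

$$X_j=\sum_{i\prec j}\beta^{(x)}_{ij}X_i+\epsilon^{(x)}_j,\qquad Y_j=\sum_{i\prec j}\beta^{(y)}_{ij}Y_i+\epsilon^{(y)}_j, \tag{1}$$

with independent noises of variances $\sigma^2_{x(j)}$ and $\sigma^2_{y(j)}$. The pair is *identical* if $\beta^{(x)}=\beta^{(y)}$ under some ordering. It is *$\varepsilon$-differential* if its total variation distance from every identical pair is at least $\varepsilon$.

For an integer $K\ge1$, a representation is *$K$-bounded* if all its noise variances lie in $[1/K,K]$ and $\sum_{i,j}|\beta^{(g)}_{ij}|\le Kp$ for $g=x,y$. This covers networks with $O(p)$ edges and bounded coefficients. The hypotheses are as follows.

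- $H_0$: $P$ has a $K$-bounded representation with $\beta^{(x)}=\beta^{(y)}$.
- $H_1$: $P$ has a $K$-bounded representation and is $\varepsilon$-differential.

A test is *reliable* if its error probability is at most $1/3$ at every pair in either hypothesis.

The sample covariances $\hat\Sigma_x,\hat\Sigma_y$ of $n$ observations per population are sufficient. A test chooses a precision $B$, receives their entries to within $2^{-B}$, and must be reliable however they are rounded. Time counts bit operations, including reading the two matrices but not forming them. Constants $C$ may change from line to line. They depend only on $K$ in Theorem 1 and only on $\lambda$ in Theorem 2.

We use two published facts. First, by Devroye et al. (2018, Theorem 1.1),

$$\frac1{100}\le\frac{d_{TV}\{N(0,\Sigma),N(0,\Sigma')\}}{\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\}}\le\frac32\qquad(\Sigma\ne\Sigma'). \tag{2}$$

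Second, call $P'$ *$\tau$-close* to $P$ if $(1-\tau)\Sigma_g\preceq\Sigma'_g\preceq(1+\tau)\Sigma_g$ for $g=x,y$. For $n\ge Cp$, the event

$$\mathcal E=\{\text{the true pair is $\tau$-close to the sample pair}\},\qquad \tau=C\sqrt{p/n}\le 1/2,$$

has probability at least $0.99$ (Vershynin, 2018, Theorem 4.6.1).

### 2.2. Assessing a given ordering

Given a pair, put $\langle v,w\rangle=v^T\Sigma_xw$. Norms, distances and orthogonality refer to this inner product unless indicated otherwise. The matrix $M=\Sigma_x^{-1}\Sigma_y$ is self-adjoint. Let $V_S$ be the space of vectors supported on a set $S$ of nodes, and define the *defect*

$$\delta(S)=\max_{v\in V_S,\ \|v\|\le1}\operatorname{dist}(Mv,V_S)=\max\{v^T\Sigma_yw:\ v\in V_S,\ w\perp V_S,\ \|v\|,\|w\|\le1\}.$$

A *prefix* of $\mathcal O$ is the set formed by an initial segment. Let $u_1,\dots,u_p$ be the Gram–Schmidt orthonormalization of the coordinate vectors $e_i$, taken in the order $\mathcal O$. Set

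$$\Delta(\mathcal O)=\sum_{i\ne j}\operatorname{Corr}(u_i^TY,u_j^TY)^2 .$$

This measures whether the regressions of the first population also decorrelate the second.

**Proposition 1.** *For any pair and ordering $\mathcal O$:*

*(i) The coefficients agree under $\mathcal O$ if and only if every prefix has zero defect. Hence the pair is identical if and only if the nonzero off-diagonal entries of $M$ form an acyclic directed graph.*

*(ii) Suppose $\Sigma_y\preceq\kappa\Sigma_x$, and some $\tau$-close pair, with $\tau\le1/2$, has equal coefficients under $\mathcal O$. Then every prefix has $\delta(S)\le7\kappa\tau$.*

*(iii) Some identical pair is within total variation distance $\frac32\Delta(\mathcal O)^{1/2}$.*

*(iv) If $\Sigma_y\succeq\Sigma_x/\kappa$, then $\Delta(\mathcal O)\le2\kappa^2p\max_S\delta(S)^2$, the maximum being over prefixes.*

Part (i) is a form of the joint diagonalization used by Rothenhäusler et al. (2015). It makes the population problem easy.

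In the rest of this section all these quantities are computed from the sample pair. An ordering *passes* if $\Delta(\mathcal O)\le\varepsilon^2/9$. Suppose $n\ge Cp^2/\varepsilon^2$ and $\mathcal E$ occurs. By (2), the true and sample pairs are within distance $3\sqrt p\,\tau<\varepsilon/2$. So under $H_1$ no ordering passes, by (iii). Under $H_0$ the true ordering passes, by (ii) and (iv) with $\kappa=3K^2$. Hence $Cp^2/\varepsilon^2$ observations suffice if the ordering is known, or if all orderings are tried.

### 2.3. Searching for an ordering

Even with bounded coefficients, variances can grow exponentially along a path, and small errors in a greedy search can grow with them. Our search guesses a small conditioning set that removes this growth. It has an integer tuning parameter $L\ge1$ and uses a radius $R=C_0pe^{L/2}$, where $C_0$ is a large constant depending on $K$.

#### 2.3.1. Candidate conditioning sets

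Give each node an independent random level $k_i\in\{1,2,\dots\}$ with

$$\Pr(k_i\le k)=\pi_k=\min(1,\ 12K\,8^k/L),\qquad k\ge1.$$

If $\sum_i16^{-k_i}>120Kp/L$, stop and declare the networks differential. Otherwise the candidates are

$$\mathcal J=\Big\{J:\ \sum_{i\in J}k_i\le3840Kp/L\Big\}.$$

#### 2.3.2. Closure of a candidate

Start from $S=J$. Append a node $i\notin S$ whenever some $r\in e_i+V_J$ satisfies

$$\tau^2\|r\|^2+\operatorname{dist}(Mr,V_{S\cup\{i\}})^2\le\tau^2R^2. \tag{3}$$

Checking this is a least squares problem. Continue until no node can be appended. Call the final set $\mathrm{cl}(J)$, and let $\Lambda(J)$ list the appended nodes in order.

#### 2.3.3. Linking candidates and deciding

For $j\in\mathrm{cl}(J)\setminus J$ with $J\cup\{j\}\in\mathcal J$, draw an arc from $J$ to $J\cup\{j\}$ if

$$\operatorname{dist}(Mv,V_{\mathrm{cl}(J)})\le\tau R\|v\|\quad\text{for all }v\in V_{J\cup\{j\}}. \tag{4}$$

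Use breadth-first search to look for a path $\emptyset=J_0,\dots,J_t$ such that $\mathrm{cl}(J_t)$ contains every node. If one is found, concatenate $\Lambda(J_0),\dots,\Lambda(J_t)$ and keep the first occurrence of each node. Declare the networks identical if this ordering passes. In all other cases declare them differential.

**Theorem 1.** *Fix $K$, and let $p\ge2$ and $0<\varepsilon<1$.*

*(a) If $n\ge Cp^8e^{2L}/\varepsilon^2$, the test is reliable and runs in time $\mathrm{poly}(p,\log n)\exp(Cp/L)$. In particular, for $n\ge(Cp^8/\varepsilon^2)^2$, the choice $L=\lfloor\frac14\log n\rfloor$ gives time*
$$\mathrm{poly}(p,\log n)\exp(Cp/\log n).$$

*(b) Suppose $H_0$ is restricted by a known bound $\max_j\operatorname{Var}(X_j)\le\nu$, with $\nu\ge1$. Then the test with $\mathcal J=\{\emptyset\}$ and $R=C_0\nu^{1/2}$ is reliable for $n\ge Cp^4\nu^2/\varepsilon^2$ and runs in time $\mathrm{poly}(p,\log n)$.*

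## 3. A Matching Lower Bound

### 3.1. The result

Fix a rational $\lambda\in(1,2]$, and let $\varepsilon_0>0$ be a small constant depending only on $\lambda$. Call a representation *simple* if:

- the two networks have the same graph, with at most three parents and five children per node;
- all nonzero coefficients have absolute value in $[\varepsilon_0,3/2]$;
- the absolute coefficients entering each node sum to at most 4;
- all noise variances lie in $[1/\lambda,\lambda]$.

Simple representations are 4-bounded. Consider the following hypotheses.

- $H_0'$: $P$ has a simple representation with equal coefficients.
- $H_1'$: $P$ has a simple representation in which exactly one coefficient differs, and $P$ is $\varepsilon_0$-differential.

We use the randomized exponential time hypothesis (rETH) in the following form, obtained from the sparsification lemma of Impagliazzo et al. (2001). For some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT with $m$ clauses in time $O(2^{c_0m})$.

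**Theorem 2.** *Let $n=n(p)$ be nondecreasing and computable in time $\mathrm{poly}(p)$, with $p\le n\le e^p$. Consider tests of $H_0'$ against $H_1'$ that are reliable for all large $p$.*

*(a) If $\log n\le p^{1-\gamma}$ for all large $p$ and some $\gamma>0$, no such test runs in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) Under rETH there is $c=c(\lambda)>0$ such that, if $\log n=o(p/\log p)$, no such test runs in time $\exp(cp/\log n)$ for all large $p$.*

Combining the two theorems gives the trade-off.

**Corollary.** *Assume rETH. Fix $K\ge4$ and $0<\varepsilon\le\varepsilon_0(2)$, and let $n(p)$ be as in Theorem 2. If $n\ge p^{17}$ and $\log n=o(p/\log p)$, the optimal time for testing $H_0$ against $H_1$ is*
$$\exp\{\Theta(p/\log n)\},$$
*with the lower bound understood as in Theorem 2(b). A polynomial-time reliable test exists if $\log n=\Omega(p/\log p)$, and none exists if $\log n=o(p/\log p)$.*

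### 3.2. Networks that encode a formula

Let $\varphi$ have $m$ clauses of three literals, on $N\le3m$ variables. Take $n\ge p\ge C_2m\log n$. Let $h$ be the least integer with $T:=\lambda^{h/2}\ge C_1n$. Here $C_1$ is large, and $C_2$ is large given $C_1$. Put $\alpha=(1-1/\lambda)^{1/2}$.

We write down $p$ equations, each setting a linear form in the nodes equal to its own independent noise $\xi$. In population $X$ every noise is standard normal. Each equation is red or blue, and it is blue unless stated otherwise. In population $Y$, red noises have variance $\lambda$ and blue noises have variance 1. If $A$ is the matrix of the system and $D$ is the diagonal matrix of these variances, the pair is $(A^{-1}A^{-T},A^{-1}DA^{-T})$.

**Ladders.** A ladder of height $H$ has nodes $a_0,\dots,a_H$ and *offsets* $Z_k=a_k-b_k$. Its *base* $b_0,\dots,b_H$ either consists of other nodes or is zero. With $g_k=(\lambda-\lambda^{-k})^{1/2}$, it has the *descending* equations

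$$\lambda^{1/2}(Z_k-g_kZ_{k+1}/\lambda)=\xi,\qquad 0\le k<H. \tag{5}$$

An *anchored* ladder also has the anchor equation $\lambda^{-H/2}Z_H=\xi$. All equations of a ladder have one colour.

The equations of an anchored ladder can be replaced, without changing the pair, by the *ascending* equations

$$Z_0=\xi,\qquad Z_{k+1}-g_kZ_k=\xi. \tag{6}$$

Indeed, with standard noises, (6) defines a Markov chain with $\operatorname{Var}Z_k=\lambda^k$ whose backward regressions are (5). The two sets of equations therefore have the same sum of squares.

**The spine.** Nodes $u,z_1,\dots,z_N$ satisfy

$$u-q_m=\xi\ \text{(red)},\qquad z_1-\alpha(u-q_m)=\xi\ \text{(blue)}, \tag{7}$$

and $z_i-z_{i-1}/2=\xi$ for $i\ge2$, with colours alternating in $i$. The node $q_m$ is defined below.

**Variable $i$.** Put $w_{i,0}=z_i$ and add nodes satisfying

$$w_{i,k}-\lambda^{1/2}w_{i,k-1}=\xi,\qquad 1\le k\le h.$$

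These equations have the colour opposite to that of $z_i$'s equation.

Each of the two literals of the variable has a blue ladder of height $2h$ with zero base. Their top nodes $t_i^+,t_i^-$ satisfy

$$t_i^+-t_i^--w_{i,h}=\xi. \tag{8}$$

A chain of *copies* starts from each top node, each copy being the previous node plus a noise. The chain has $h+1$ copies reserved for each occurrence of that literal in $\varphi$.

**Clause $j$.** Each position $r=1,2,3$ has one red and one blue ladder of height $h$. Both use as base the copies reserved for that occurrence. Denote their top offsets by $F_r$ (red) and $G_r$ (blue). Add a node $o_j$ and the equations

$$o_j-F_r+G_r=\xi\quad(r=1,2,3),\qquad F_r-F_{r+1}=\xi\quad(r=1,2). \tag{9}$$

The base cancels in the first three equations. Put $d_{j,0}=o_j$ and $q_0=0$, and add nodes satisfying

$$d_{j,k}-\lambda^{-1/2}d_{j,k-1}=\xi\quad(1\le k\le h),\qquad q_j-q_{j-1}/2-d_{j,h}=\xi.$$

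The colour of the last equation alternates in $j$.

**Selections.** A *selection* $\sigma$ anchors one of the two ladders of each variable, and both ladders at one position of each clause. There are now $O(mh)$ nodes and equally many equations. Add isolated standard normal nodes to reach $p$, and call the pair $P_\sigma$.

**Proposition 2.**

*(i) Every $P_\sigma$ has a simple representation in which exactly one coefficient differs.*

*(ii) If $\varphi$ is satisfiable, some $P_\sigma$ satisfies $H_0'$.*

*(iii) For any two selections, the laws of the data, with $n$ observations per population, are within total variation distance $0.01$.*

*(iv) If $\varphi$ is unsatisfiable, every $P_\sigma$ is $\varepsilon_0$-differential.*

The anchors thus hold a satisfying assignment that the sample cannot reveal. The construction imposes constraints of the types "not first" and "not last" on an ordering. Their combination is a known source of hardness in temporal constraint satisfaction (Bodirsky and Kára, 2010).

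## 4. Summary and Discussion

For $K$-bounded networks and a small fixed separation, comparison is easy if the ordering is known, if the covariances are known, or if the two populations have the same noise variances. When all three are relaxed, under rETH and in the range of the Corollary, the best running time satisfies $\log(\text{time})\cdot\log n\asymp p$.

The exponential sample size assumed by Zhang et al. (2021) is therefore not needed for statistical reasons. A nearly exponential one is needed by any polynomial-time procedure with a uniform guarantee, whether it uses Markov chain Monte Carlo, penalization or greedy search. This is a worst-case statement and does not conflict with good performance on particular networks.

The cause is amplification along paths. Theorem 1(b) gives polynomial time when marginal variances are at most a small power of $n$, while the hard pairs have marginal variances of order up to $n^4$.

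We have not optimized the power of $p$ in Theorem 1, and the constants in the two exponents do not match. The optimal time for sample sizes between $p^2$ and $p^{17}$ is left open, as is the practical performance of the test.

## Appendix I. Proof of Proposition 1

(i) The variables $u_j^TX$ are the standardized residuals under $\mathcal O$. By uniqueness of the Cholesky factorization, the coefficients agree exactly when the $u_j^TY$ are uncorrelated. Since $u_i^T\Sigma_yu_j=\langle Mu_i,u_j\rangle$, this says that every $u_j$ is an eigenvector of $M$. As $M$ is self-adjoint, this is equivalent to $MV_S\subseteq V_S$ for all prefixes, that is, to $M$ being triangular under $\mathcal O$.

(ii) Let primes refer to the close pair. Take unit vectors $v\in V_S$ and $w\perp V_S$. We have $\Sigma_y'\preceq3\kappa\Sigma_x'$, so $\|M'v\|\le3\sqrt3\,\kappa\le6\kappa$. By (i), $M'v\in V_S$. Hence

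$$|w^T\Sigma'_yv|=|w^T(\Sigma'_x-\Sigma_x)M'v|\le6\kappa\tau.$$

Finally, $|w^T(\Sigma_y-\Sigma'_y)v|\le\kappa\tau$.

(iii) Replace $\Sigma_y$ by the covariance under which the $u_j^TY$ keep their variances but are uncorrelated. The new pair is identical, and (2) gives the bound.

(iv) Each $u_j^TY$ has variance at least $1/\kappa$. If $S_i$ is the prefix of size $i$, then $\sum_{j>i}\langle Mu_i,u_j\rangle^2\le\delta(S_i)^2$. Sum over $i$. □

## Appendix II. Proof of Theorem 1

Section 2.2 bounds the error under $H_1$, since the test declares identity only when an ordering passes. In Steps 1 to 4 assume $H_0$, and number the nodes in the true order. Write $[j]=\{1,\dots,j\}$ and $\bar\beta_j=\sum_i|\beta_{ij}|$. For a set $J$, let

$$s_i=\operatorname{Var}(X_i\mid X_{J\cap[i-1]}).$$

**Step 1. A determinant inequality.** The following argument adapts the information-gain bound used for Gaussian process bandits (Srinivas et al., 2010). For any $J$ and $\theta\ge1$, let $W=\{i:s_i>\theta\}$. We claim that

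$$\sum_{i\in J\cap W}\log(s_i/\theta)\le3\sqrt{Kp|W|}. \tag{10}$$

Put $\tilde X_i=X_i$ for $i\in J$. For $i\in W\setminus J$, let $\tilde X_i$ be $X_i$ plus independent $N(0,\theta)$ noise. Let $\Gamma$ be the covariance of $(\tilde X_i)_{i\in J\cup W}$. Conditioning first on $X_J$ gives

$$\det\Gamma\ge\theta^{|W\setminus J|}\prod_{i\in J}s_i.$$

Now condition in the true order instead. Given the $\tilde X$'s preceding $i$, every $X_l$ with $l<i$ has conditional variance at most $\theta$. Indeed, it is observed exactly, or is observed with noise of variance $\theta$, or has $s_l\le\theta$.

By (1), the conditional variance of $\tilde X_i$ is then at most $\theta(1+K+\bar\beta_i^2)$ for $i\in W$. For $i\in J\setminus W$ it is at most $s_i$. Comparing the two bounds on $\det\Gamma$ gives

$$\sum_{i\in J\cap W}\log(s_i/\theta)\le\sum_{i\in W}\log(1+K+\bar\beta_i^2)\le\sum_{i\in W}\big(\sqrt K+2\bar\beta_i^{1/2}\big).$$

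The Cauchy–Schwarz inequality and $\sum_i\bar\beta_i\le Kp$ yield (10).

**Step 2. A good candidate exists.** Let $t_k=L(1-2^{-k})$ for $k\ge0$. Build $J^*$ in the true order by including $i$ exactly when $\log s_i>t_{k_i}$. This is well defined, because $s_i$ depends only on earlier decisions. In particular, $s_i$ is independent of $k_i$.

Every node outside $J^*$ has $s_i\le e^L$. By (1), every node therefore satisfies

$$s_i\le K+\bar\beta_i^2e^L\le2K^2p^2e^L. \tag{11}$$

Let $x_k=p^{-1}\sum_i\Pr(\log s_i>t_k)$, and let $k^*$ be the first $k$ with $\pi_k=1$. For $1\le k<k^*$, apply (10) with $\theta=e^{t_{k-1}}$. Each node with $\log s_i>t_k$ and $k_i\le k$ belongs to $J^*$ and contributes at least $L2^{-k}$ to the left side. Taking expectations and using Jensen's inequality,

$$L2^{-k}\pi_kx_k\le3\sqrt{Kx_{k-1}},\qquad\text{so}\qquad x_k\le4^{-k-1}\sqrt{x_{k-1}}.$$

Since $x_0\le1$, induction gives $x_k\le16^{-k}$ for $k<k^*$. Using $x_k\le x_{k-1}$,

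$$E\sum_{i\in J^*}k_i\le p\sum_{k=1}^{k^*}k\,\pi_k\,16^{-(k-1)}\le\frac{384Kp}{L}.$$

Also $E\sum_i16^{-k_i}\le12Kp/L$. By Markov's inequality, with probability at least $0.8$ the test does not stop early and $J^*\in\mathcal J$. All subsets of $J^*$ are then in $\mathcal J$.

Assume from now on that this event and $\mathcal E$ both occur. Their joint probability is at least $0.79$.

**Step 3. The search finds a path.** On $\mathcal E$ we have

$$\hat\Sigma_x/(3K^2)\preceq\hat\Sigma_y\preceq3K^2\hat\Sigma_x,\qquad\|v\|^2\le2\operatorname{Var}(v^TX).$$

Proposition 1(ii) gives $\delta([j])\le21K^2\tau$ for every $j$.

Let $j_1<\dots<j_t$ be the elements of $J^*$. Put $J_k=\{j_1,\dots,j_k\}$ and $j_{t+1}=p$. We claim that $[j_{k+1}]\subseteq\mathrm{cl}(J_k)$ for $0\le k\le t$.

Otherwise, let $i\le j_{k+1}$ be the smallest missing node. Let $r$ be the coefficient vector of the population residual of $X_i$ given $X_{J^*\cap[i-1]}$. Then $r\in e_i+V_{J_k}$, $r\in V_{[i]}$ and $\|r\|^2\le2s_i$. Since $[i]\subseteq\mathrm{cl}(J_k)\cup\{i\}$,

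$$\operatorname{dist}(Mr,V_{\mathrm{cl}(J_k)\cup\{i\}})\le21K^2\tau\|r\|.$$

By (11), condition (3) holds once $C_0$ is large. So $i$ could have been appended, a contradiction.

For $k<t$, the inclusions $J_{k+1}\subseteq[j_{k+1}]\subseteq\mathrm{cl}(J_k)$ and the bound on $\delta([j_{k+1}])$ give (4). Thus $J_0,\dots,J_t$ is a path of the required kind.

**Step 4. Every path gives an ordering that passes.** Write $v^TX=\sum_jf_j\epsilon_j^{(x)}$. Then $v=\sum_jf_j(e_j-\beta_{\cdot j})$, and $|f_j|\le\sqrt K\,\mathrm{sd}(v^TX)$. Hence

$$\sum_i|v_i|\le Cp\,\mathrm{sd}(v^TX)\le Cp\|v\|. \tag{12}$$

Let $J_0,\dots,J_t$ now be any path that the search returns. A prefix $S$ of its ordering is, for some $k$, the union of $\mathrm{cl}(J_0),\dots,\mathrm{cl}(J_{k-1})$ and an initial segment of $\Lambda(J_k)$. In particular, $J_k\subseteq S$.

Each $i\in S\setminus J_k$ was appended, for some $J_l$ with $l\le k$, to a subset of $S$. By (3), there is $r_i\in e_i+V_{J_k}$ with

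$$\|r_i\|\le R,\qquad\operatorname{dist}(Mr_i,V_S)\le\tau R.$$

Take a unit vector $v\in V_S$, and set $w=v-\sum_{i\in S\setminus J_k}v_ir_i$. Then $w\in V_{J_k}$, and (12) gives $\|w\|\le1+CpR$.

If $k=0$, then $w=0$. Otherwise, (4) for the arc into $J_k$ gives $\operatorname{dist}(Mw,V_S)\le\tau R\|w\|$. Therefore $\delta(S)\le Cp\tau R^2$. This bound does not compound along the path. By Proposition 1(iv),

$$\Delta(\mathcal O)\le Cp^3\tau^2R^4\le Cp^4R^4/n.$$

With $R=C_0pe^{L/2}$, this is at most $\varepsilon^2/9$ under the condition of (a). For (b), take $J^*=\emptyset$ and use $s_i\le\nu$ in place of Steps 1 and 2.

**Step 5. Running time.** If the test does not stop early, then

$$|\mathcal J|\le16^{3840Kp/L}\prod_i(1+16^{-k_i})\le\exp(Cp/L).$$

The first inequality in (12) holds in both populations under either hypothesis. So rounding with $B=C\log n$ is absorbed by enlarging the constant in $\tau$.

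Every variance is at most $K\prod_j(1+\bar\beta_j)^2\le e^{Cp}$. The test may stop if its input is larger than this order or is not positive definite, which does not happen on $\mathcal E$. We may round $\tau^2$, $R^2$ and $\varepsilon$ to rationals within a factor of two. Conditions (3) and (4), and the value of $\Delta$, then require only rational linear algebra on numbers with $\mathrm{poly}(p,\log n)$ bits. □

## Appendix III. Proofs of Proposition 2 and Theorem 2

**Solving the system.** Fix $\sigma$. Equation (7) expresses $z_1$ in terms of the noises. We then obtain in turn the other $z_i$, the $w$'s, the literal ladders, the copies, the clause ladders and $o_j$, the $d$'s, the $q$'s, and $u$. So $A$ is nonsingular. The following facts hold in population $X$, by summing geometric series.

- **(E1)** $\mathrm{sd}(z_i)\le C$ and $\mathrm{sd}(w_{i,h})\le CT$. The noise of $z_i$'s equation has coefficient $T$ in $w_{i,h}$.
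- **(E2)** Let $\xi_j^{\rm red},\xi_j^{\rm blue}$ be the anchor noises of clause $j$. By (9), each of $F_r-T\xi_j^{\rm red}$, $G_r-T\xi_j^{\rm blue}$ and $o_j-T(\xi_j^{\rm red}-\xi_j^{\rm blue})$ is a signed sum of at most four noises of (9). All offsets in the clause have standard deviation at most $CT$ and involve only noises of that clause. Moreover, $\mathrm{sd}(q_j)\le C$, and $\xi_j^{\rm red}$ has coefficient 1 in $q_j$.
- **(E3)** A copy differs from its top node by a sum of at most $3m(h+1)\le CT^2$ noises.

**Proof of (ii).** Given a satisfying assignment, anchor the ladders of the true literals, and anchor in each clause a position holding a true literal. Solve each equation for one new node, in this order:

1. the anchored literal ladders, by (6), and their copies;
2. for each clause, its anchored ladders by (6), then $o_j$, the $d_{j,k}$ and $q_j$;
3. $u$, the $z_i$ and the $w_{i,k}$;
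4. the other literal tops by (8), their ladders by (5), and their copies;
5. for each clause, the other red tops and then the other blue tops by (9), and their ladders by (5).

This gives a representation (1) with the same coefficients in both populations. With anchored ladders written as in (6), each equation involves at most four nodes, and each node occurs in at most six equations. This gives the degree bounds. The coefficient bounds follow from $\sqrt{\lambda-1}\le g_k\le\sqrt\lambda$, and all noise variances are $1/\lambda$, $1$ or $\lambda$.

**Proof of (i).** Let $\rho=1$ in population $X$ and $\rho=\lambda$ in population $Y$. Reversing the regression in (7) gives the equivalent equations

$$z_1\sim N(0,1+\alpha^2\rho),\qquad u=q_m+\frac{\alpha\rho}{1+\alpha^2\rho}\,z_1+N\Big(0,\frac{\rho}{1+\alpha^2\rho}\Big).$$

Solve all other equations in the order used under "Solving the system". Use (6) for anchored ladders and (5) for the others. Only the coefficient of $z_1\to u$ depends on the population. It equals $\alpha/(2-1/\lambda)$ in $X$ and $\alpha$ in $Y$. The new noise variances lie in $[1/\lambda,\lambda]$, so the representation is simple.

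**Proof of (iii).** The systems for $\sigma$ and $\sigma'$ differ only in their anchors. Match the anchors by variable, or by clause and colour, and write $A_{\sigma'}=(I+E)A_\sigma$. The norm of a row of $E$ is the standard deviation, in population $X$ under $P_\sigma$, of the difference between the two matched forms.

For a variable, this difference is zero or $\pm(w_{i,h}+\xi)/T^2$. For a clause, it is $(F_{r'}-F_r)/T$ or $(G_{r'}-G_r)/T$. By (E1) and (E2), each has standard deviation at most $C/T$. Hence $\|E\|_F\le C\sqrt m/T$.

Transform every observation by $A_{\sigma'}$. Under $P_{\sigma'}$ the two covariances become $I$ and $D$. Under $P_\sigma$ they become $(I+E)(I+E)^T$ and $(I+E)D(I+E)^T$. Applying (2) to the block-diagonal covariance of all the data bounds the distance by $C\sqrt{nm}/T$. Since $m\le n$, this is at most $0.01$ for large $C_1$.

**Proof of (iv).** All defects now refer to the population pair $P_\sigma$. We first give a way to bound a defect from below.

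Let $v\in V_S$, and write $v^TX=f^T\xi$ in terms of the noises. Let $s$ be a vector vanishing on $S$, which we call a *shift*, and put $w=A^TAs$. Then

$$w\perp V_S,\qquad\|w\|=\|As\|_2,\qquad\|v\|=\|f\|_2,\qquad f^TAs=v^Ts=0.$$

Also $v^T\Sigma_yw=f^TDAs$. So, for either colour,

$$\delta(S)\ge(\lambda-1)\,\frac{\big|\sum_{e\text{ of that colour}}f_e(As)_e\big|}{\|f\|_2\,\|As\|_2}. \tag{13}$$

Call a literal *active* in $S$ if $S$ contains a node of a clause ladder based on its copies. We claim that there is $\delta_0=\delta_0(\lambda)>0$ such that every $S$ with $\delta(S)<\delta_0$ has the five properties below. In each case we suppose that the property fails and apply (13). Every shift used has $\|As\|_2\le C$.

1. *If $z_i\in S$ and $i\ge2$, then $z_{i-1}\in S$.* Take the form $z_i$, and shift $z_{i-1}$ by 1. The sum over the colour of $z_i$'s equation is $-1/2$, and $\|f\|_2\le C$.

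2. *If $z_1\in S$, then $q_m\in S$.* Take the form $z_1$, and shift $q_m$ by 1. By (7), the red sum is $-\alpha$, and $\|f\|_2\le C$.

3. *If $q_j\in S$ and $j\ge2$, then $q_{j-1}\in S$.* Take the form $q_j$, and shift $q_{j-1}$ by 1. The sum over the colour of $q_j$'s equation is $-1/2$, and $\|f\|_2\le C$.

4. *If $q_j\in S$, then some literal of clause $j$ is active.* Otherwise $S$ misses all six ladders of the clause. Shift their tops by $T$, and shift their other nodes so that (5) is unchanged. Equations (9) are unchanged too. So $As$ equals 1 at the two anchors of the clause and is zero elsewhere. For the form $q_j$, (E2) shows that the red sum is 1 and $\|f\|_2\le C$.

5. *If both literals of variable $i$ are active, then $z_i\in S$.* Take the form $a^+-a^-$, where $a^\pm\in S$ are nodes making the two literals active. By (8), this form is $w_{i,h}$ plus a noise, two copy differences and two offsets, with signs. By (E1)–(E3), $\|f\|_2\le CT$, and the noise of $z_i$'s equation has coefficient $T$. Shift $z_i$ by 1. Among the equations that change, only $z_i$'s own has its colour. The sum over that colour is therefore $T$.

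Choose $\varepsilon_0<\min(1/200,\delta_0/1400)$, also small enough for the coefficient bounds in (i) and (ii). Suppose an identical pair is within distance less than $\varepsilon_0$ of $P_\sigma$. By (2), it is $100\varepsilon_0$-close to $P_\sigma$. Since $\Sigma_y\preceq2\Sigma_x$, Proposition 1(ii) gives an ordering all of whose prefixes have defect below $\delta_0$.

Let $S$ be the prefix ending at $q_m$. If some $z_i$ were in $S$, property 1 would give $z_1\in S$. The prefix ending at $z_1$ would then omit $q_m$, contrary to property 2. So no $z_i$ is in $S$.

By property 5, no variable has both literals active. By properties 3 and 4, every clause has an active literal. Setting the active literals to true satisfies $\varphi$. □

**Proof of Theorem 2.** Given $\varphi$, take the least $p\ge2$ with $p\ge C_2m\log n(p)$. Minimality and monotonicity give $p/\log n=O(m)$. Choose any selection $\sigma$, simulate the two sample covariance matrices under $P_\sigma$, and run the test.

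The simulation does not require generating $n$ observations. Bartlett's decomposition expresses each Wishart matrix through $O(p^2)$ independent normal and chi-square variables. These can be drawn by rejection with a bounded expected number of trials (Devroye, 1986, Chapter IX). Thus, with failure probability at most $0.01$, both matrices can be produced to precision $2^{-B}$ in time $\mathrm{poly}(p,\log n,B)$. The precision $B$ is at most the running time of the test. A test that reads raw observations is covered too, since each observation it reads can be simulated directly.

If $\varphi$ is unsatisfiable, $P_\sigma$ satisfies $H_1'$ by (i) and (iv). If $\varphi$ is satisfiable, then by (ii) and (iii) the data are within distance $0.01$ of data generated under $H_0'$. So the test decides satisfiability with error at most $1/3+0.02$, and repetition reduces this error.

In case (a), $p=O(m^{1/\gamma})$. A polynomial-time test would therefore put 3-SAT in BPP.

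In case (b), $\log p=o(p/\log n)=o(m)$. A test running in time $\exp(cp/\log n)$ would decide 3-SAT in time $\exp\{Ccm+o(m)\}$. For small $c$ this contradicts rETH. □

## References

Almudevar A (2010). A hypothesis test for equality of Bayesian network models. *EURASIP J. Bioinform. Syst. Biol.*

Blanc G, Koch C, Strassle C, Tan L-Y (2025). Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.

Bodirsky M, Kára J (2010). The complexity of temporal constraint satisfaction problems. *J. ACM* 57.

Bystrova D, Devijver E (2026). Constraint-based difference graph discovery in a linear setting. arXiv:2606.13947.

Canonne C, Diakonikolas I, Kane D, Stewart A (2017). Testing Bayesian networks. *COLT*.

Canonne C, Pote Y, Scarlett J, Yang JQ (2026). Entropy equivalence testing. arXiv:2605.23225.

Chang H, Taskin F (2026). Leveraging heterogeneity for identifiability: Bayesian order-based learning of multiple DAGs. arXiv:2605.15639.

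Chickering DM (1996). Learning Bayesian networks is NP-complete. In *Learning from Data*. Springer.

Daskalakis C, Kandiros V, Yao R (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.

Decatur S, Goldreich O, Ron D (2000). Computational sample complexity. *SIAM J. Comput.* 29.

Devroye L (1986). *Non-Uniform Random Variate Generation*. Springer.

Devroye L, Mehrabian A, Reddad T (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

Ghoshal A, Bello K, Honorio J (2019). Direct learning with guarantees of the difference DAG between structural equation models. arXiv:1906.12024.

Gu Y, Fang C, Xu Y, Guo Z, Fan J (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.

Impagliazzo R, Paturi R, Zane F (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.

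Koivisto M, Sood K (2004). Exact Bayesian structure discovery in Bayesian networks. *J. Mach. Learn. Res.* 5.

Li P (2026). Common-DAG support from targeted covariance changes under confounding. arXiv:2611.15052.

Rothenhäusler D, Heinze C, Peters J, Meinshausen N (2015). backShift: learning causal cyclic graphs from unknown shift interventions. *NIPS*.

Srinivas N, Krause A, Kakade S, Seeger M (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.

Vershynin R (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang Y, Squires C, Belyaeva A, Uhler C (2018). Direct estimation of differences in causal graphs. *NeurIPS*.

Xia Y, Cai T, Cai TT (2015). Testing differential networks with applications to the detection of gene-gene interactions. *Biometrika* 102.

Zhang H, Huang X, Han S, Rezwan FI, Karmaus W, Arshad H, Holloway JW (2021). Gaussian Bayesian network comparisons with graph ordering unknown. *Comput. Stat. Data Anal.* 157, 107156.
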